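\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{tikz}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{mydef}[theo]{Definition}

\newcommand{\out}[1]{\langle #1\rangle}
\newcommand{\upd}{\rightharpoonup}

\title{Dynamics in Sequential Games:\\ a Short Proof and Two Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brihaye, Geeraerts, Hallet and Le Roux state that the subgame improvement dynamics terminate in all finite sequential games exactly when the preferences are acyclic, and that their terminal profiles are the subgame perfect equilibria. We derive termination and a description of the terminal profiles from one lemma with a three-sentence proof, without induction on games. The termination statement is obtained in full. The statement on equilibria is false for some acyclic preferences. We prove it under a necessary and sufficient hypothesis, which strict weak orders satisfy.

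We also treat their theorem on lazy improvement by coalitions. Its first implication, that layered strict weak orders force termination, fails for six players and three outcomes. We give a short proof of it under an extra transitivity condition, which is automatic for two players and for linear orders, and we prove the other assertions of that theorem as stated.
\end{abstract}

\section{Introduction}

A sequential game is played on a finite tree. The owner of the current node selects a child, until a leaf determines the outcome. An equilibrium is a strategy profile that nobody wants to revise. If the players start from another profile and keep revising it, two questions arise: must the revisions stop, and at which profiles can they stop?

Brihaye, Geeraerts, Hallet and Le Roux~\cite{BGHL} study these questions for several revision rules. Their main result on \emph{subgame improvement}, where every changed action must benefit its owner in the subgame that starts there, is \cite[Theorem~4]{BGHL}. Their main result on \emph{lazy improvement by coalitions} is \cite[Theorem~15]{BGHL}.

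\paragraph{Contribution}
Our first aim is a simpler proof of the former theorem. Each of the two theorems contains one false assertion, so neither can be proved exactly as printed.
\begin{itemize}
\item In Section~\ref{sec:SI} we look at a deepest node changed along a sequence of subgame improvements. For a cycle, this node exhibits a cycle in a preference. For a single update, it exhibits a profitable one-node deviation. This proves the termination equivalence of \cite[Theorem~4]{BGHL} in full, and identifies the terminal profiles for arbitrary preferences. The last clause of that theorem says that these profiles are the subgame perfect equilibria. We show that this holds in all games if and only if the complement of each preference is reflexive and transitive. Acyclicity is not enough.
\item In Section~\ref{sec:IL} we refute the first implication of \cite[Theorem~15]{BGHL}. We prove it, by a telescoping sum, under the extra condition that agreement between players is transitive within each layer. We also prove the remaining assertions of that theorem.
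\end{itemize}
No proof below relies on a cited result.

\paragraph{Related works}
The termination proof sketched in \cite{BGHL} is an induction on the size of the game. It waits for a bottom node to stabilise, contracts that node, and then has to match the dynamics of the two games. Two further propositions deal with terminal profiles. Lemma~\ref{lem:deep} below replaces the induction, the contraction and the matching, and it serves for terminal profiles too. Our numbering and corrections refer to the 2017 text; we have not compared them with the longer version~\cite{BGHLj}.

Choosing a lowest place where something changes is a familiar device. A similar choice is made for a single update in \cite[Lemma~8]{BGHL}. Milchtaich~\cite[Lemma~2]{Mil} passes to a subgame in which only one player changes strategy, in order to exclude cycles of parsimonious unilateral improvements with real payoffs. The passage from one-node deviations to arbitrary ones is the classical one-deviation property~\cite[p.~98]{OR}. Le Roux~\cite[Section~9]{LR07} already observed that backward induction can fail for partial orders.

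Termination of unilateral lazy improvement is due to Kukushkin~\cite{Kuk}. The potential in Section~\ref{sec:IL} is the count of avoided outcomes of Le Roux and Pauly~\cite[Section~5]{LRP}; we only replace their inductive verification by a direct one. Layers and the main forbidden pattern go back to Le Roux~\cite{LR15}.

\section{Preliminaries}

\paragraph{Sequential games}
Fix a finite set $N$ of players, a set $O$ of outcomes, and a binary relation $\prec_i$ on $O$ for each player $i$. We read $x\prec_i y$ as `$i$ prefers $y$ to $x$'. The relation is \textbf{acyclic} if there is no chain $x_0\prec_i\dots\prec_i x_r=x_0$ with $r\ge1$.

A \textbf{game} over these data is a finite rooted tree in which each inner node $h$ has an owner $d(h)\in N$ and each leaf $\ell$ has an outcome $p(\ell)\in O$. The child of $h$ reached by action $a$ is written $ha$. We write $i(G_1,\dots,G_k)$ for the game whose root belongs to $i$ and has the subgames $G_1,\dots,G_k$ as children. In this notation an outcome stands for a leaf.

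A \textbf{profile} $s$ selects an action $s(h)$ at every inner node. Following $s$ from a node $h$ leads to a leaf, whose outcome we denote by $\out{s|_h}$. This outcome depends only on the choices of $s$ in the subtree at $h$, and $\out{s|_h}=\out{s|_{hs(h)}}$ if $h$ is an inner node. The path followed from the root is the \textbf{play} of $s$, and its outcome is $\out{s}$.

\paragraph{Equilibria}
A profile $s$ is a \textbf{subgame perfect equilibrium} (SPE) if $\out{s|_h}\nprec_i\out{t|_h}$ for every player $i$, every node $h$ of $i$, and every profile $t$ that differs from $s$ only at nodes of~$i$. It is a \textbf{very weak SPE}, in the terminology of~\cite{BBMR}, if it resists one-node deviations:
\begin{equation}\label{eq:one}
\out{s|_h}\nprec_{d(h)}\out{s|_{ha}}\qquad\text{for all inner nodes $h$ and all actions $a\ne s(h)$ at $h$.}
\end{equation}
Every SPE is a very weak SPE. Finally, $s$ is a \textbf{strong Nash equilibrium} (SNE)~\cite{Aum} if no non-empty set $J$ of players can, by changing actions at its own nodes, obtain a profile $t$ with $\out{s}\prec_j\out{t}$ for all $j\in J$.

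\paragraph{Dynamics}
An \textbf{update} is a pair $(s,s')$ of distinct profiles.\footnote{Distinctness is implicit in \cite{BGHL}. Without it, every profile would carry a loop.} It \textbf{changes} the nodes $h$ with $s(h)\neq s'(h)$, and the owners of these nodes are its \textbf{movers}.

\begin{mydef}[\cite{BGHL}]
An update $(s,s')$ has property
\begin{itemize}
\item $I$ (improvement) if $\out{s}\prec_i\out{s'}$ for every mover $i$;
\item $SI$ (subgame improvement) if $\out{s|_h}\prec_{d(h)}\out{s'|_h}$ for every changed node $h$;
\item $L$ (laziness) if every changed node is on the play of $s'$;
\item $1P$ (one player) if it has a single mover;
\item $A$ (atomicity) if it changes a single node.
\end{itemize}
For a set $X$ of these properties, the \textbf{$X$-Dynamics} consists of the updates having all properties in~$X$.
\end{mydef}

We write $s\upd s'$ for an update of the dynamics under discussion. A profile is \textbf{terminal} if no such update starts from it. The dynamics \textbf{terminates} if it has no infinite sequence of consecutive updates. As there are finitely many profiles, this means that it has no cycle.

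\section{Subgame Improvement Dynamics}\label{sec:SI}

In this section the preferences are arbitrary binary relations, and `all games' means all games over the fixed players, outcomes and preferences.

\begin{theo}\label{thm:SI}
Let $SI\in X$.
\begin{enumerate}[(a)]
\item The $X$-Dynamics terminates in all games if and only if every $\prec_i$ is acyclic.
\end{enumerate}
Suppose in addition that $X\subseteq\{SI,1P,A\}$.
\begin{enumerate}[(a)]
\setcounter{enumi}{1}
\item In every game, the terminal profiles are exactly the very weak SPEs.
\item The terminal profiles are exactly the SPEs in all games if and only if every $\nprec_i$ is reflexive and transitive.
\end{enumerate}
\end{theo}

Part (a) is the equivalence in \cite[Theorem~4]{BGHL}. The last clause of that theorem asserts, with no hypothesis on the preferences, that the terminal profiles are the SPEs. By (b), this is true in general if subgame perfection is tested by one-node deviations only. For SPEs as defined above and in \cite{BGHL}, part (c) gives its exact range of validity. That range includes all strict weak orders, hence all preferences given by real payoffs.

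\paragraph{The deepest change}
Both termination and the description of terminal profiles come from the next lemma.

\begin{lemma}\label{lem:deep}
Let $s^0\upd\dots\upd s^m$ be updates with property $SI$, where $m\ge1$. Let $h$ be a deepest node changed by any of them, and let $a_0,\dots,a_r$ be the sequence $s^0(h),\dots,s^m(h)$ with consecutive repetitions removed, so that $r\geq 1$. Then
\[
\out{s^0|_{ha_0}}\prec_{d(h)}\out{s^0|_{ha_1}}\prec_{d(h)}\dots\prec_{d(h)}\out{s^0|_{ha_r}}.
\]
\end{lemma}

\begin{proof}
Nothing changes strictly below $h$. Hence $\out{s^k|_h}=\out{s^0|_{ha}}$ whenever $s^k(h)=a$. The displayed comparisons are therefore property $SI$ at $h$, for the $r$ updates that change $h$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:SI}}
(a) Apply the lemma to a cycle of the dynamics. Then $a_r=a_0$, so $\prec_{d(h)}$ has a cycle. Conversely, let $x_0\prec_i\dots\prec_i x_r=x_0$. In the game $i(x_1,\dots,x_r,x_1,\dots,x_r)$, moving from each leaf to the next, cyclically, is an update with all five properties. (Listing the outcomes twice covers the case $r=1$.)

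\medskip\noindent
(b) If \eqref{eq:one} fails at $h$ and $a$, then switching to $a$ at $h$ is an update with properties $SI$, $1P$ and $A$. Conversely, if $s\upd s'$, the lemma with $m=1$ says that \eqref{eq:one} fails at its node $h$, with $a=s'(h)$.

\medskip\noindent
(c) By (b), we must decide when every very weak SPE is an SPE. Suppose that every $\nprec_i$ is reflexive and transitive. Let $s$ satisfy \eqref{eq:one}, let $t$ differ from $s$ only at nodes of $i$, and let $h=h_0,h_1,\dots,h_n$ be the path of $t$ from a node $h$ to a leaf. Then
\[
\out{s|_{h_0}}\nprec_i\out{s|_{h_1}}\nprec_i\dots\nprec_i\out{s|_{h_n}}=\out{t|_h}.
\]
Indeed, a link holds by reflexivity where the path follows $s$, and by \eqref{eq:one} where it does not. Transitivity gives $\out{s|_h}\nprec_i\out{t|_h}$, so $s$ is an SPE.

Conversely, if $x\prec_i x$, the only profile of $i(x)$ satisfies \eqref{eq:one} and is not an SPE. If $x\nprec_i y\nprec_i z$ but $x\prec_i z$, take the game $i(x,i(y,z))$. The profile that goes left at both nodes satisfies \eqref{eq:one}, yet $i$ gains by going right at both.\qed

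\medskip
The last game refutes the printed clause even for acyclic preferences. It suffices to take one player and three outcomes $x,y,z$, with $x\prec z$ as the only comparison.

\section{Improvement dynamics and coalitions}\label{sec:IL}

We now consider the $\{I,L\}$-Dynamics, in which several players may move together. This section is independent of the previous one.

\paragraph{Orders}
From here on, $O$ is finite and each preference is a \textbf{strict weak order} $<_i$: it is irreflexive and transitive, and its incomparability relation $\sim_i$ is transitive. Put $u_i(x)=|\{y: y<_i x\}|$. Then $x<_i y$ if and only if $u_i(x)<u_i(y)$.

\paragraph{Layerability}
Two players $i$ and $j$, possibly equal, are \textbf{allies} on a set $\Lambda\subseteq O$ if $x<_i y$ and $x<_j y$ for some $x,y\in\Lambda$. They are \textbf{opposed} on $\Lambda$ if $w<_i z$ and $z<_j w$ for some $w,z\in\Lambda$. In these terms, a \textbf{layering} in the sense of \cite{BGHL} is a linearly ordered partition of $O$ into layers such that:
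\begin{itemize}
\item no player strictly prefers an outcome of a lower layer to an outcome of a higher layer;
\item on each layer, allies are never opposed.
\end{itemize}
We call a layering \textbf{transitive} if being allies is a transitive relation on the players, for each layer. With two players, every layering is transitive. The same holds for strict linear orders, since allies then rank the layer identically.

The preferences are \textbf{out of pattern} if no players $i,j$ and outcomes $w,x,y,z$ satisfy either of
\begin{align}
x<_i y<_i z\quad&\text{and}\quad y<_j z<_j x,\label{eq:main}\\
w<_i x<_i y<_i z\quad&\text{and}\quad x\sim_j z<_j w\sim_j y.\label{eq:sec}
\end{align}

\paragraph{Termination of the $\{I,L\}$-Dynamics}
The following theorem differs from \cite[Theorem~15]{BGHL} only in its first implication, which is claimed there from (1) instead of (1$^*$).

\begin{theo}\label{thm:IL}
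For strict weak orders on a finite set of outcomes, consider the statements:
\begin{itemize}
\item[(1)] the preferences have a layering;
\item[(1$^*$)] the preferences have a transitive layering;
\item[(2)] the $\{I,L\}$-Dynamics terminates in all games;
\item[(3)] all games have an SNE;
\item[(4)] the preferences are out of pattern.
\end{itemize}
Then $(1^*)\Rightarrow(2)\Rightarrow(3)\Rightarrow(4)$, while $(2)\nRightarrow(1)$ and $(4)\nRightarrow(3)$.
\end{theo}

In particular, (1) implies (2) for two players and for strict linear orders, which are the cases used in \cite[Corollary~16]{BGHL}. The proof rests on one identity.

\begin{lemma}\label{lem:balance}
Consider a cycle of updates with property $L$, and a set $K$ of players such that the movers of each update are either all in $K$ or all outside $K$. For every $u:O\to\mathbb R$, the increments $u(\out{s'})-u(\out{s})$ sum to zero over the updates $(s,s')$ made by players of $K$.
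\end{lemma}

\begin{proof}
For an inner node $h$, let
\[
r_h(s)=\sum_{a\neq s(h)}u(\out{s|_{ha}})=\sum_{a}u(\out{s|_{ha}})-u(\out{s|_h}).
\]
The sum over all inner nodes telescopes:
\begin{equation}\label{eq:tel}
\sum_h r_h(s)=\sum_{\ell\text{ leaf}}u(p(\ell))-u(\out{s}).
\end{equation}
A lazy update that does not change $h$ preserves $r_h$, because the subtrees rejected at $h$ are disjoint from the new play. Hence $\Phi=\sum_{h:\,d(h)\in K}r_h$ is preserved by the updates made outside $K$. An update made by players of $K$ preserves the other terms on the left of \eqref{eq:tel}, so it lowers $\Phi$ by $u(\out{s'})-u(\out{s})$. Around the cycle, $\Phi$ returns to its initial value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:IL}]
The small examples in the last three steps are those of \cite{BGHL}.

\smallskip\noindent
\fbox{$(1^*)\Rightarrow(2)$} Suppose that there is a cycle. No update leads to a lower layer, so the outcomes along the cycle lie in one layer. Take a player who moves in the cycle, and let $K$ be the set of that player's allies on this layer. The movers of any update are pairwise allies, so by transitivity they are all in $K$ or all outside $K$. The members of $K$ are also pairwise allies, hence never opposed on the layer. Thus every update made by players of $K$ strictly increases $u=\sum_{j\in K}u_j$. There is at least one such update, which contradicts Lemma~\ref{lem:balance}.

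\smallskip\noindent
\fbox{$(2)\Rightarrow(3)$} Let $s$ be terminal. If some coalition gained by passing from $s$ to $t$, then making only the changes on the play of $t$ would be an update with properties $I$ and $L$. So $s$ is an SNE.

\smallskip\noindent
\fbox{$(3)\Rightarrow(4)$} Write $x\to_J y$ when, from every profile with outcome $x$, the coalition $J$ can reach $y$, and all its members prefer $y$ to $x$. Under \eqref{eq:main}, the game $i(y,j(x,z))$ has
\[
y\to_{\{i,j\}}z\to_{\{j\}}x\to_{\{i\}}y.
\]
Under \eqref{eq:sec}, the game $i(x,j(w,i(z,y)))$ has
\[
x\to_{\{i,j\}}y\to_{\{i\}}z\to_{\{j\}}w\to_{\{i\}}x.
\]
In both cases no profile is an SNE.

\smallskip\noindent
\fbox{$(2)\nRightarrow(1)$} Let $y<_1x\sim_1z$, $z<_2x<_2y$ and $x<_3z<_3y$. Players 1 and 2 would force a layering to have a single layer, on which 2 and 3 are both allies and opposed. So there is no layering. Now suppose that some game has a cycle. Player 1 moves only from outcome $y$, and nobody else moves from $y$. By Lemma~\ref{lem:balance} with $K=\{1\}$ and $u=u_1$, player 1 does not move in the cycle, so $y$ does not occur in it. Between $x$ and $z$, players 2 and 3 can only move separately. The lemma with $K=\{j\}$ and $u=u_j$, for $j=2,3$, shows that they do not move either, a contradiction.

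\smallskip\noindent
\fbox{$(4)\nRightarrow(3)$} Let $x<_1w<_1z\sim_1y$, $w\sim_2y<_2z\sim_2x$ and $x\sim_3w<_3z<_3y$. No player strictly ranks four outcomes, and no two players strictly rank the same three, so the preferences are out of pattern. The game $1(w,2(x,3(y,z)))$ has no SNE, since
\[
w\to_{\{1,2,3\}}z\to_{\{3\}}y\to_{\{2\}}x\to_{\{1\}}w.\qedhere
\]
\end{proof}

\paragraph{Layers alone do not ensure termination}
The argument in \cite{BGHL} for $(1)\Rightarrow(2)$ splits the players into two teams on each layer. Ties can make this impossible, and the implication itself is false.

\begin{prop}\label{prop:cex}
There are six strict weak orders on three outcomes that have a layering, and a game over them with $36$ leaves in which the $\{I,L\}$-Dynamics has a cycle.
\end{prop}

\begin{proof}
Let $O=\{x,y,z\}$. For each outcome $v$, player $v^+$ ranks $v$ above the other two outcomes and player $v^-$ ranks it below them; both are indifferent between the other two. So for $v\ne w$, both $v^-$ and $w^+$ prefer $w$ to $v$.

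Each player divides $O$ into good and bad outcomes. If two players were both allies and opposed, there would be an outcome good for both, one bad for both, one good only for the first and one good only for the second. As $|O|=3$, this cannot happen, and $\{O\}$ is a layering.

We label leaves by pairs $vw$ of distinct outcomes; a leaf labelled $vw$ has outcome $w$. Given a cyclic ordering of the leaves, say that an inner node $h$ \emph{turns} at a leaf $\ell$ below it if $\ell$ and the preceding leaf among those below $h$ lie under different children of $h$. Call the ordering a \emph{tour} if every node that turns at a leaf labelled $vw$ belongs to $v^-$ or $w^+$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=.85,pl/.style={circle,draw,inner sep=1.5pt}]
\node[pl] (r) at (2.75,3) {$y^+$};
\node[pl] (a) at (0.75,2) {$z^-$};
\node[pl] (b) at (4.75,2) {$z^+$};
\node[pl] (c) at (3.5,1) {$y^-$};
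\node[pl] (e) at (6,1) {$x^-$};
\node (l1) at (0,1) {$zy$};
\node (l2) at (1.5,1) {$zx$};
\node (l3) at (2.85,0) {$yz$};
\node (l4) at (4.15,0) {$yx$};
\node (l5) at (5.35,0) {$xz$};
\node (l6) at (6.65,0) {$xy$};
\draw (r)--(a) (r)--(b) (b)--(c) (b)--(e) (a)--(l1) (a)--(l2)
      (c)--(l3) (c)--(l4) (e)--(l5) (e)--(l6);
\end{tikzpicture}
\caption{The game $T$. The second letter of a leaf is its outcome.}\label{fig:T}
\end{figure}

The game $T$ of Figure~\ref{fig:T} has the tour
\[
xy,\ yz,\ yx,\ xz,\ zy,\ zx.
\]
Indeed, $y^+$ turns at $xy$ and $zy$, and $z^+$ turns at $yz$ and $xz$. Each node owned by a player $v^-$ has only leaves with first letter $v$ below it.

Let $T'=x^-(T,T)$. Run through the tour of the first copy starting at $xy$, then through that of the second copy starting at $xz$. The root turns only at these two leaves, so this is a tour of $T'$. Cut before each leaf with outcome $x$, it consists of the following blocks, in this cyclic order:
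\[
B_0=(yx,xy,yz),\quad B_1=(yx,xz,zy),\quad B_2=(zx,xz,zy),\quad B_3=(zx,xy,yz).
\]

Let $G=x^+(T',T',T')$, with copies numbered $0,1,2$. For $n=0,\dots,11$, visit block $B_{-n\bmod 4}$ of copy $n\bmod 3$. Since $-3\equiv1\pmod 4$, each copy is visited in the cyclic order $B_0,B_1,B_2,B_3$. The root turns only at first leaves of blocks, which have outcome $x$. So this is a tour of $G$. Its labels are three repetitions of
\[
B_0B_3B_2B_1=yx,\,xy,\,yz,\ \ zx,\,xy,\,yz,\ \ zx,\,xz,\,zy,\ \ yx,\,xz,\,zy.
\]
Thus, cyclically, every leaf labelled $vw$ is preceded by a leaf with outcome $v$.

Repeat this tour forever in both directions. Let $s^k$ direct each inner node towards the leaf below it that was visited most recently at time $k$. The play of $s^k$ ends at the $k$-th leaf; let $vw$ be its label. Passing from $s^{k-1}$ to $s^k$ takes the outcome from $v$ to $w$. It changes exactly the nodes that turn at this leaf, which are on the new play and belong to $v^-$ or $w^+$. So it is an update with properties $I$ and $L$. Since $s^{36}=s^0$, these updates form a cycle.
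\end{proof}

We leave open whether a layering that is not transitive still guarantees an SNE in every game.

\end{document}
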